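# Learning Overlapping Boxes: Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of $t$ boxes in $\{0,\ldots,\ell-1\}^n$ has *overlap* $s$ if no point lies in more than $s$ of the boxes. Such unions are known to be learnable from membership and equivalence queries in time $\mathrm{poly}(n,t^s,\log\ell)$. Under cryptographic assumptions, we show that the exponent must grow with $s$, already for $\ell=2$ and with arbitrary circuits as hypotheses. (1) If there is a pseudorandom generator with constant locality and polynomial stretch, then unions with overlap $s(n)$ are learnable in polynomial time if and only if $s(n)$ is bounded. Likewise, a monotone vote of decision trees is learnable if and only if the number of relevant voters is bounded. (2) Suppose that Goldreich's generator with locality $k$ and seed length $m$ is secure on all good expanders up to output length $m^{\Omega(k)}$, and that polynomial-size decision trees compute a weak pseudorandom function. Then, for every large constant $s$, every polynomial-time learner needs $n^{\Omega(s)}$ queries, even when $t\le n$. Under these assumptions the known exponent is therefore optimal up to a constant factor. (3) Under the assumption of (1), any unbounded number of boxes becomes hard to learn once the boxes may also have constraints of the form $x_i\le x_j$.

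**Key Words.** Boxes, Satisfy-$s$ DNF, Decision forests, Exact learning, Local pseudorandom generators, Expanders.

## 1. Introduction

Learning unions of boxes includes learning DNF formulae, so positive results need some restriction on the target. One of the most successful restrictions is a bound $s$ on the number of boxes that contain a single point. For $\ell=2$ this gives the class of satisfy-$s$ DNF formulae. It was first studied together with a bound on the number of occurrences of each variable [1]. Multiplicity automata later gave a polynomial-time algorithm for every constant $s$ [12], [10].

Beimel and Kushilevitz [11] extended this algorithm to boxes over large alphabets, with running time $\mathrm{poly}(n,t^s,\log\ell)$. The same method learns arbitrary unions of $O(\log n)$ boxes. Both results come from one estimate: the Hankel matrix of the target has rank at most $(n+1)\sum_{i\le s}\binom ti$.

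The rank can be superpolynomial when there are $\omega(\log n)$ boxes, or when the overlap is $\omega(1)$ [10]. This rules out only one method. Indeed, Alman et al. [2] passed the first of these barriers by learning $t$-term DNF in time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt t)}$. It is natural to ask whether the second barrier can be passed as well. For example, an algorithm with running time $2^{O(s)}\mathrm{poly}(n,t,\log\ell)$ would contain both results of [11].

We give a conditional negative answer. The three assumptions that we use are stated in Section 2.3.

1. Assume a pseudorandom generator with constant locality and polynomial stretch (Assumption L). Then no unbounded overlap, however slowly growing, can be handled in polynomial time (Corollary 4.3). The hard functions are disjunctions of decision trees. It follows that a monotone vote of decision trees, such as a majority vote, is learnable exactly when the number of relevant voters is bounded (Corollary 4.4).
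2. Assume that Goldreich's generator is secure on expanders (Assumption E) and that decision trees compute a weak pseudorandom function (Assumption T). Then, for every large constant $s$, a polynomial-time learner for unions of $n$ boxes with overlap $s$ needs $n^{\Omega(s)}$ queries (Theorem 5.6). This is our main result. It matches the exponent of [11] up to a constant factor.
3. Under Assumption L, the result of [11] for $O(\log n)$ boxes does not survive two small changes. Any unbounded number of boxes is hard if the boxes may have constraints $x_i\le x_j$, or if polynomially many 2-degenerate boxes are added to the union (Theorem 6.1).

These bounds also hold for weak prediction from random examples and membership queries. They are computational: with unlimited time, the halving algorithm learns the targets in items 1 and 2 from $O(n\log n)$ equivalence queries.

The closest earlier results are the following. Daniely and Vardi [16] used local generators to show that $\omega(1)$-term DNF is hard to learn from random examples. We borrow their way of hiding a table in a long term. Their terms are disjoint on the support of the hard distribution (see also [20]), but their targets are easy to learn with membership queries. Vardi [25] proves hardness for a single decision tree, necessarily without membership queries.

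Angluin and Kharitonov [6] neutralize membership queries by adding terms that cover every point without a valid signature. There are terms for each gate of the verifier, and one point may violate many gates. Their reduction therefore does not keep the overlap small.

We also cover the invalid points, but we can afford only a constant number of checks, each with polynomially many cases. In place of signatures we use a public code whose words carry pseudorandom labels. Section 3 turns such a code into a lower bound. Section 4 obtains a code from the tree construction of Goldreich, Goldwasser, and Micali [18]. Section 5 contains the main combinatorial step: a code of constant rate, defined by linearly many checks of constant arity, whose words form a lossless expander. Section 6 treats comparisons between variables.

Running Goldreich's generator on a succinctly described expander is an idea of Applebaum and Raykov [9]. Pseudorandomness on encoded inputs was studied by Boneh et al. [14]. Expanders described by small tables appear in work on hashing [22], [24].

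## 2. Preliminaries

**2.1. The Learning Model.** In exact learning [5], a *membership query* (MQ) returns the value of the target $f$ at a chosen point. An *equivalence query* (EQ) submits a hypothesis and returns either YES or a point where the hypothesis is wrong. Hypotheses may be arbitrary circuits.

We prove our bounds for an easier task. A *predictor* is a randomized algorithm that receives $n$, runs in time polynomial in $n$, and outputs a circuit $h$. It may ask MQs to $f:\{0,1\}^n\to\{0,1\}$ and draw labelled examples from a distribution $\mu$. Each MQ or example is a *call*. The *accuracy* of the predictor is $\Pr[h(x)=f(x)]$, taken over its execution and a fresh $x\sim\mu$.

DEFINITION 2.1. Let $e>0$. A class $\mathcal C=(\mathcal C_n)$ is *$n^e$-hard* if the following holds for every predictor that makes at most $n^e$ calls. For all sufficiently large $n$, there are $f\in\mathcal C_n$ and $\mu$ on which its accuracy is at most $1/2+n^{-e}$.

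The degree of the polynomial that bounds the running time is not restricted.

LEMMA 2.2. *Let $\mathcal C$ be $n^e$-hard, and let $A$ be a polynomial-time algorithm that asks EQs and MQs. For all sufficiently large $n$, the algorithm $A$ does not exactly learn $\mathcal C_n$ within $n^{e/2}$ queries.*

PROOF. We use the simulation of [5]. Stop $A$ after $Q=\lfloor n^{e/2}\rfloor$ queries. Answer each EQ by drawing $\lceil10\ln(10Q)\rceil$ examples and returning a misclassified one. If there is none, output the hypothesis. For large $n$ this predictor makes at most $n^e$ calls. If $A$ learns $\mathcal C_n$ within $Q$ queries, then with probability at least $0.9$ the output has error at most $0.1$. The accuracy then exceeds $0.8$ for every $f$ and $\mu$, contrary to hardness. □

**2.2. Classes of Boxes.** Write $[q]=\{0,\ldots,q-1\}$. A *box* in $[\ell]^n$ is a product of $n$ intervals. It is *$k$-degenerate* if at most $k$ of the intervals differ from $[\ell]$. A union of boxes has *overlap* $s$ if every point of $[\ell]^n$ lies in at most $s$ of the boxes. Decision trees ask questions of the form "$x_i\ge\theta$?".

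THEOREM 2.3 ([11], Lemma 3.2, Theorem 4.4, and Remark 4.5). *Unions of $t$ boxes with overlap $s$ are exactly learnable in time $\mathrm{poly}(n,t^s,\log\ell)$. In particular, decision trees with $t$ leaves are learnable in time $\mathrm{poly}(n,t,\log\ell)$.*

Let $\mathrm{FOREST}_s$ consist of the functions on $\{0,1\}^n$ that are disjunctions of at most $s$ decision trees with at most $n$ leaves in total. The accepting leaves of one tree are disjoint boxes. Hence every such function is a union of at most $n$ boxes with overlap $s$.

We use the following fact twice. A set of $M$ strings in $\{0,1\}^L$, and also its complement, has a decision tree with at most $ML+1$ leaves. To see this, read the variables in order and stop as soon as no string of the set matches. There are at most $M$ internal nodes at each depth.

**2.3. The Assumptions.** Two sequences of random variables are *indistinguishable*, written $\approx$, if every polynomial-size circuit family has negligible advantage in telling them apart. This notion is unaffected by passing to a polynomially related index. The letter $U$ denotes an independent uniform string of the appropriate length.

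ASSUMPTION L (local generator). There are constants $k$ and $0<\varepsilon\le1$ with the following property. For all large $m$ there is a possibly random function $G:\{0,1\}^m\to\{0,1\}^{m\lfloor m^\varepsilon\rfloor}$, each of whose output bits depends on at most $k$ input bits, such that $(G,G(z))\approx(G,U)$ for uniform $z$.

This is the usual assumption of a polynomial-stretch generator in $\mathrm{NC}^0$; see [7], [19].

ASSUMPTION E (expander generator). There are constants $\alpha,\beta,\gamma\in(0,1)$, and for every sufficiently large constant $k$ a predicate $P_k:\{0,1\}^k\to\{0,1\}$, with the following property. Take any sequence of lists, indexed by $m\to\infty$, each consisting of at most $m^{\alpha k}$ tuples of $k$ distinct elements of $[m]$. Suppose that any $j\le m^\gamma$ tuples of a list together contain at least $\beta kj$ elements. Then $(P_k(z|_\tau))_\tau\approx U$, where $\tau$ runs over the list and $z\in\{0,1\}^m$ is uniform.

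The generator is Goldreich's [17], and candidate predicates are given in [8]. Assumption E is a constant-locality, polynomial-security form of the expander assumption of [9]. It concerns only polynomial output length. For difficulties with much longer outputs, see [21].

ASSUMPTION T (pseudorandom trees). There are a constant $B\ge1$ and, for all large $u$, a random decision tree $g$ on $\{0,1\}^u$ with at most $u^B$ leaves, such that for every polynomially bounded $m=m(u)$,
$$(y_1,\ldots,y_m,g(y_1),\ldots,g(y_m))\approx(y_1,\ldots,y_m,U).$$
Here the $y_i$ are independent and uniform.

The classical candidate, from [13], is the parity of $\log u$ secret variables XORed with the majority of $\log u$ others.

## 3. Hiding a Code among Boxes

In this section we define the codes that we need and show how they yield hard unions of boxes.

DEFINITION 3.1. A *labelled code* over $[q]$ with parameters $(D,r,c)$ consists of the following.

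- A list of $D$ *checks* on words $x\in[q]^D$. Each check is an arbitrary condition on at most $r$ positions, and every position occurs in some check. We write $V$ for the set of words that pass all checks.
- Tables $\zeta_1,\ldots,\zeta_D:[q]\to\{0,1\}^c$ and a function $\Phi:\{0,1\}^{cD}\to\{0,1\}$. The *label* of $x\in V$ is $\lambda(x)=\Phi(\zeta_1(x_1),\ldots,\zeta_D(x_D))$.

A *hard family of exponent $e$* gives a random labelled code for every large $q$, with $D,r,c$ fixed, such that always $|V|\ge q^e$ and
$$(\text{checks},(\lambda(x))_{x\in V})\approx(\text{checks},U).$$

Since $D$ is constant, $V$ can be listed in time $\mathrm{poly}(q)$. We do not try to keep the learner from finding codewords. The next lemma shows that this is unnecessary.

LEMMA 3.2. *Let $e,w>0$ be constants. Suppose that for every large $q$ there are jointly distributed objects $\sigma,W,f$, where $\sigma$ is a string of length $\mathrm{poly}(q)$, the function $f$ is boolean on $\{0,1\}^N$ for some $N\le q^w$, and $W\subseteq\{0,1\}^N$ has at least $q^e$ points. Suppose also that:*

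*(i) for every $n\ge q^w$, the function $f$ belongs to $\mathcal C_n$ once dummy variables are added;*

*(ii) given $\sigma$, one can list $W$ and evaluate $f$ at any point outside $W$ in time $\mathrm{poly}(q)$;*

*(iii) $(\sigma,f|_W)\approx(\sigma,U)$.*

*Then $\mathcal C$ is $n^{e/(4w)}$-hard.*

PROOF. Put $e'=e/(4w)$ and fix a predictor that makes at most $n^{e'}$ calls. Given $n$, let $q=\lfloor n^{1/w}\rfloor$. For large $n$ we have $|W|\ge n^{2e'}$. Let $\mu$ be uniform on $W$, with the dummy variables set to zero.

Consider the following distinguisher. It receives $\sigma$ and a string $(b_x)_{x\in W}$. It runs the predictor under $\mu$, using $b$ as the labels on $W$ and using (ii) elsewhere. It then draws a fresh $x\in W$ and accepts if $h(x)=b_x$. All this takes time $\mathrm{poly}(q)$.

If $b$ is uniform, then, conditioned on $\sigma$ and the predictor's view, all but at most $n^{e'}$ of its bits are still uniform. The acceptance probability is therefore at most
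$$\frac12+\frac{n^{e'}}{2|W|}\le\frac12+\frac{n^{-e'}}2.$$

If $b=f|_W$, the acceptance probability is the average accuracy of the predictor. If this exceeded $1/2+n^{-e'}$ for infinitely many $n$, we would contradict (iii). Hence, for all large $n$, some outcome $(f,\mu)$ has accuracy at most $1/2+n^{-e'}$. □

LEMMA 3.3. *If there is a hard family of exponent $e$ with parameters $(D,r,c)$, then $\mathrm{FOREST}_s$ is $n^{e/(4r+8)}$-hard for every constant $s\ge D+2^{cD}$.*

PROOF. Use a block of $q$ boolean variables $X_{v,a}$, $a\in[q]$, for each position $v$. Encode a word $x$ by setting $X_{v,a}=1$ exactly when $a=x_v$. Let $W$ be the set of encodings of the words in $V$, and let $\sigma$ describe the checks.

For each check take a decision tree on the blocks of its positions. The tree outputs 0 if each of these blocks encodes a symbol and the symbols pass the check. Otherwise it outputs 1. It has at most $q^r$ zeros on at most $rq$ variables, so $rq^{r+1}+1$ leaves suffice. The disjunction of these $D$ trees is 1 exactly outside $W$.

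Next, as in [16], for each $b=(b_1,\ldots,b_D)\in(\{0,1\}^c)^D$ with $\Phi(b)=1$, take the term
$$T_b=\bigwedge_{v=1}^D\ \bigwedge_{a:\ \zeta_v(a)\ne b_v}\overline{X_{v,a}}.$$
This term is a decision tree with at most $Dq+1$ leaves. The encoding of $x$ satisfies it if and only if $\zeta_v(x_v)=b_v$ for every $v$.

Let $f$ be the disjunction of all these trees. It equals 1 outside $W$, and it equals $\lambda(x)$ on the encoding of $x\in V$. There are at most $D+2^{cD}$ trees. For large $q$, the number of variables and the total number of leaves are both at most $q^{r+2}$. Apply Lemma 3.2 with $w=r+2$. □

## 4. Unbounded Overlap Is Hard

We first build hard families from Assumption L. The labels come from the construction of [18], with large arity and constant depth. A codeword records the addresses of all the bits used in computing one label. These addresses do not depend on the seed, so the checks reveal nothing about it.

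LEMMA 4.1. *Under Assumption L there is a constant $\kappa\ge2$ such that, for every $d\ge1$, there is a hard family of exponent $\varepsilon d/2$ with parameters $(D,3,1)$, where $D\le3\kappa^d$.*

PROOF. Let $m=q-2$ and $a=\lfloor m^\varepsilon\rfloor$. Split $G(z)$ into $m$-bit strings $G_0(z),\ldots,G_{a-1}(z)$. For $z\in\{0,1\}^m$ write $\hat z=(z,0,1)\in\{0,1\}^q$.

We first give all output bits the same predicate. Let $\kappa=k+2^k$, and let $P:\{0,1\}^\kappa\to\{0,1\}$ be the multiplexer with $k$ address bits. Any truth table can be supplied to $P$ from the two constant positions of $\hat z$. Thus $G$ determines addresses $\Gamma(i,p,h)\in[q]$ such that, for all $z$, all $i\in[a]$, and all $p\in[q]$,
$$\big(\widehat{G_i(z)}\big)_p=P\big(\hat z_{\Gamma(i,p,1)},\ldots,\hat z_{\Gamma(i,p,\kappa)}\big).\tag{1}$$

A word consists of indices $i_1,\ldots,i_d$ and one symbol $p_v$ for each node $v$ of the complete $\kappa$-ary tree of depth $d$. Its length is $D\le d+2\kappa^d\le3\kappa^d$. There is one check for each position:

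- $i_j<a$, for $1\le j\le d$;
- $p_{\rm root}=0$;
- if $v'$ is the $h$th child of a node $v$ at depth $j$, then $i_{d-j}<a$ and $p_{v'}=\Gamma(i_{d-j},p_v,h)$.

Each check involves at most three positions. Every choice of indices in $[a]^d$ extends to exactly one codeword. Hence $|V|=a^d\ge q^{\varepsilon d/2}$ for large $q$.

Choose $z$ uniformly. At each leaf position use the table $p\mapsto\hat z_p$, and at the other positions use the zero table. Let $\Phi$ evaluate the tree with $P$ at every internal node. By (1) and induction from the leaves, the value of a node $v$ at depth $j$ is bit $p_v$ of the padded string $G_{i_{d-j}}(\cdots G_{i_1}(z)\cdots)$. In particular, the label is the first bit of $G_{i_d}(\cdots G_{i_1}(z)\cdots)$.

It remains to prove pseudorandomness. Arrange the seeds $G_{i_j}(\cdots G_{i_1}(z)\cdots)$ in an $a$-ary tree of depth $d$, and order its internal nodes breadth first. In the $h$th hybrid, the children of the first $h$ internal nodes receive independent uniform seeds. The remaining seeds are computed by $G$.

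Consecutive hybrids differ in one application of $G$, to a uniform seed that is used nowhere else. There are $\mathrm{poly}(q)$ hybrids, each of size $\mathrm{poly}(q)$. The first gives the true labels and the last gives uniform labels. So the two are indistinguishable given $G$, and $G$ determines the checks. □

THEOREM 4.2. *Under Assumption L there is $\theta>0$ such that $\mathrm{FOREST}_s$ is $n^{\theta\log\log s}$-hard for every sufficiently large constant $s$.*

PROOF. Take the largest $d$ with $3\kappa^d+2^{3\kappa^d}\le s$. Then $d=\Omega(\log\log s)$. By Lemmas 4.1 and 3.3, the class is $n^{\varepsilon d/40}$-hard. □

COROLLARY 4.3. *Under Assumption L, for any function $s(n)$, unions of boxes with overlap $s(n)$ are exactly learnable in time $\mathrm{poly}(n,t,\log\ell)$ if and only if $s(n)$ is bounded.*

PROOF. If $s(n)$ is bounded, use Theorem 2.3. Otherwise, suppose that a learner takes time at most $n^b$, for large $n$, when $\ell=2$ and $t\le n$. Choose a large constant $s$ with $\theta\log\log s\ge2b$. For infinitely many $n$ we have $s(n)\ge s$, and for these $n$ the learner handles $\mathrm{FOREST}_s$. This contradicts Theorem 4.2 and Lemma 2.2. □

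The same argument excludes a running time of $F(s)\cdot\mathrm{poly}(n,t,\log\ell)$, for every function $F$.

Now let $\mathcal G$ be a family of monotone boolean functions. A *$\mathcal G$-vote* is a function $g(T_1,\ldots,T_j)$, where $g\in\mathcal G$ and the $T_i$ are decision trees. Let $t$ be the total number of leaves.

COROLLARY 4.4. *Under Assumption L, $\mathcal G$-votes are exactly learnable in time $\mathrm{poly}(n,t,\log\ell)$ if and only if the functions in $\mathcal G$ have a bounded number of relevant variables.*

PROOF. A function of at most $b$ trees is a tree with at most $t^b$ leaves. So in the bounded case Theorem 2.3 applies.

Suppose that all minterms and maxterms of a monotone function have fewer than $s$ variables. Decision tree depth is at most the product of the two certificate complexities [15]. Such a function therefore has fewer than $2^{s^2}$ relevant variables. In the unbounded case it follows that, for every $s$, some $g\in\mathcal G$ has a minterm or a maxterm with at least $s$ variables.

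Fixing the other inputs of this $g$ by constant trees turns it into an AND or an OR of $s$ inputs. Hence the $\mathcal G$-votes with $n+O(1)$ leaves include either all of $\mathrm{FOREST}_s$ or all the complements of its members. Complementation preserves hardness. We conclude as in Corollary 4.3. □

## 5. Making the Exponent Linear in $s$

Theorem 4.2 loses one logarithm in the length of the code and another in the number of terms $T_b$. In this section we remove both losses. The first is removed by the following lemma, which uses no cryptographic assumption.

LEMMA 5.1. *There is an absolute constant $r$ with the following property. For every $0<\eta\le1/3$ there are $\rho,\delta>0$ such that, for every sufficiently large $D$ and every $q$ sufficiently large in terms of $D$ and $\eta$, there is a set $V\subseteq[q]^D$ for which:*

*(i) $V$ is defined by $D$ checks, each on at most $r$ positions, which together involve every position;*

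*(ii) $|V|\ge q^{\rho D}/2$;*

*(iii) every $S\subseteq V$ with $|S|\le q^\delta/D$ satisfies*
$$\sum_{v=1}^D|\{x_v:x\in S\}|\ge(1-\eta)D|S|.$$

We describe the construction and then prove three claims about it.

Fix $\Delta=500$ and $r=\Delta+1$. For every large $D$ there is a $\Delta$-regular graph $H$ on the positions $1,\ldots,D$ whose second eigenvalue is at most $2\sqrt{\Delta-1}+1\le\Delta/10$ [3]. By the eigenvalue bound on cuts [4], the number $\partial(A)$ of edges leaving a set $A$ of positions satisfies
$$\partial(A)\ge0.9\,\Delta|A|\,(1-|A|/D).\tag{2}$$
Set
$$\rho=\frac\eta{10},\qquad\Lambda=\frac{(1+2\rho)\Delta}2,\qquad\delta=\frac\rho{8\Lambda},\qquad p=q^{-2(1-\rho)/\Delta}.$$
The construction is given in Figure 1, and it clearly satisfies (i). Asymptotic notation below refers to $q\to\infty$ with $D$ fixed.

> **CONSTRUCTION EXPANDING_CODE**
>
> 1. Form a random graph $R$ on the pairs $(v,a)$, where $1\le v\le D$ and $a\in[q]$. For each edge $vv'$ of $H$ and all $a,a'\in[q]$, join $(v,a)$ to $(v',a')$ independently with probability $p$.
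> 2. For a word $x$ and a position $v$, let $N_v(x)=\{(v',x_{v'}):vv'\in E(H)\}$. The check at $v$ requires that:
>
>    (a) $(v,x_v)$ is adjacent in $R$ to every vertex of $N_v(x)$;
>
>    (b) for each $a\ne x_v$, the vertex $(v,a)$ is adjacent to fewer than $0.6\Delta$ vertices of $N_v(x)$.
> 3. Let $V$ be the set of words that pass all $D$ checks.

**Fig. 1.** A code with few checks whose words expand.

CLAIM 5.2. *With probability $1-o(1)$, we have $|V|\ge q^{\rho D}/2$, and every set of $j\le q^\delta$ vertices of $R$ spans at most $\Lambda j$ edges.*

PROOF. Let $Y$ count the words that satisfy (a) at every position. Its mean is $M=q^Dp^{\Delta D/2}=q^{\rho D}$. At most $q^{2D-|A|}$ ordered pairs of words agree exactly on a given set $A$. The two words of such a pair share at most $\Delta|A|/2$ required edges. Therefore
$$\mathbb E[Y^2]\le M^2\sum_Aq^{-|A|}p^{-\Delta|A|/2}=M^2(1+q^{-\rho})^D=(1+o(1))M^2.$$
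By Chebyshev's inequality, $Y\ge3M/4$ with probability $1-o(1)$.

For a fixed word, conditions (a) and (b) concern disjoint sets of potential edges. Given (a), the probability that (b) fails at some position is at most
$$Dq\,2^\Delta p^{0.6\Delta}=D2^\Delta q^{1-1.2(1-\rho)}=o(1),$$
since $\rho\le1/30$. By Markov's inequality, with probability $1-o(1)$ condition (b) removes at most $M/4$ words. This proves the first assertion.

For the second, let $j\le q^\delta$. Then $j^2p\le1$ and $j^{2\Lambda}\le q^{\rho/4}$. Also $p^\Lambda=q^{-(1-\rho)(1+2\rho)}\le q^{-1-\rho/2}$. The probability that some $j$ vertices span more than $\Lambda j$ edges is thus at most
$$(Dq)^j(j^2p)^{\Lambda j}\le(Dq^{-\rho/4})^j.$$
The sum of these bounds over $j\ge1$ is $o(1)$. □

Fix a graph $R$ with both properties. The next argument is the usual distance argument for expander codes [23].

CLAIM 5.3. *Two distinct words of $V$ agree in fewer than $2D/3$ positions.*

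PROOF. Let $A\ne\emptyset$ be the set of positions where $x,y\in V$ differ, and let $v\in A$. By (a) for $y$, the vertex $(v,y_v)$ is adjacent to $(v',x_{v'})$ for every neighbor $v'$ of $v$ outside $A$. By (b) for $x$, there are fewer than $0.6\Delta$ such neighbors. Hence $\partial(A)<0.6\Delta|A|$, and (2) gives $1-|A|/D<2/3$. □

Say that $x\in S$ is *alone* at position $v$ if no other word of $S$ has the symbol $x_v$ there.

CLAIM 5.4. *Every nonempty $S\subseteq V$ with $|S|\le q^\delta/D$ contains a word that is alone at more than $(1-\eta)D$ positions.*

PROOF. Each word $x\in S$ defines a copy of $H$ in $R$, on the vertices $(v,x_v)$. Let $X$ be the union of these copies, and let $j\le q^\delta$ be its number of vertices.

Take a vertex $\xi=(v,a)$ of $X$ and an edge $e$ of $H$ at $v$. Let $\deg_e(\xi)$ be the number of edges of $X$ at $\xi$ that project to $e$. This number is at least 1, because $\xi$ lies in some copy. By Claim 5.2,
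$$\sum_{\xi,e}(\deg_e(\xi)-1)=2|E(X)|-\Delta j\le2\rho\Delta j.$$

Call an edge of $X$ *firm* if $\deg_e=1$ at both of its ends, where $e$ is its projection. Since $i\le2(i-1)$ for $i\ge2$, at most $4\rho\Delta j$ edges are not firm.

A copy that contains one end of a firm edge must use that edge, so it also contains the other end. Partition the vertices of $X$ into the connected components of the firm edges. Each component $C$ is then contained in every copy that meets it. In particular, $C$ projects injectively onto a set $A_C$ of positions.

For each edge of $H$ that leaves $A_C$, some edge of $X$ above it leaves $C$. That edge is not firm. An edge of $X$ is counted in this way by at most two components. Hence
$$\sum_C\partial(A_C)\le8\rho\Delta j=0.8\,\eta\Delta j.$$
If every component had at most $(1-\eta)D$ vertices, then by (2) the left side would be at least $0.9\,\eta\Delta j$. So some component $C$ has more than $(1-\eta)D\ge2D/3$ vertices.

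Any two words whose copies meet $C$ agree on all of $A_C$. By Claim 5.3 there is only one such word, and it is alone at every position of $A_C$. □

PROOF OF LEMMA 5.1. Property (ii) is part of Claim 5.2. For (iii), remove from $S$ the word given by Claim 5.4. The sum in (iii) drops by at least $(1-\eta)D$. Repeat until $S$ is empty. □

We now attach labels to the words.

LEMMA 5.5. *Under Assumption E there are constants $r,c,\rho$ such that, for every sufficiently large $D$, there is a hard family of exponent $\rho D/2$ with parameters $(D,r,c)$. In this family the checks and $\Phi$ are fixed. Every bit of every table entry is a specified bit of one uniform seed $z\in\{0,1\}^m$, where $m\le q$.*

PROOF. Apply Lemma 5.1 with $\eta=\min\{1/3,(1-\beta)/2\}$. Choose an integer $c$, independent of $D$, such that
$$c\alpha\delta\ge1\qquad\text{and}\qquad c\eta\delta(1-\gamma)\ge2.$$
Put $k=cD$, $b=\lfloor q^\delta\rfloor$, and $m=kb$. For large $q$ we have $q^\delta\le m\le q$ and $m^\gamma\le q^\delta/D$.

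We need maps $\psi_1,\ldots,\psi_c:[q]\to[b]$ such that
$$\sum_{i=1}^c|\psi_i(A)|\ge(1-\eta)c|A|\qquad\text{for all }A\subseteq[q]\text{ with }|A|\le m^\gamma.\tag{3}$$
Choose the maps at random. For a set $A$ of size $j$, expose the $cj$ values one by one. Each repeats an earlier value of the same map with conditional probability at most $m^\gamma/b$. Thus (3) fails for some set of size $j$ with probability at most
$$\big(q\,2^c(m^\gamma/b)^{\eta c}\big)^j=\big(O(1/q)\big)^j.$$
The sum over $j\ge1$ is $o(1)$, so suitable maps exist.

Identify $[m]$ with the set of triples $(v,i,h)$, where $1\le v\le D$, $1\le i\le c$, and $h\in[b]$. To each $x\in V$ assign the $k$-tuple
$$\tau(x)=\big((v,i,\psi_i(x_v))\big)_{v,i}.$$
Its entries are distinct. By Lemma 5.1(iii) and (3), any $j\le m^\gamma$ of these tuples contain at least $(1-\eta)^2kj\ge\beta kj$ elements. The number of tuples is at most $q^D\le m^{\alpha k}$.

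Let $\zeta_v(a)=(z_{(v,i,\psi_i(a))})_{i=1}^c$ and $\Phi=P_k$. Then $\lambda(x)=P_k(z|_{\tau(x)})$. Since $m$ and $q$ are polynomially related, Assumption E shows that the labels are pseudorandom. Finally, $|V|\ge q^{\rho D}/2\ge q^{\rho D/2}$ for large $q$. □

It remains to replace the terms $T_b$ by a single tree. For this we attach a public string to each seed position. A secret small tree recovers the seed bit from that string.

THEOREM 5.6. *Under Assumptions E and T there is $\theta>0$ such that $\mathrm{FOREST}_s$ is $n^{\theta s}$-hard for every sufficiently large constant $s$. In particular, for each such $s$, every polynomial-time exact learner for unions of at most $n$ boxes in $\{0,1\}^n$ with overlap $s$ needs more than $n^{\theta s/2}$ queries in the worst case, for all large $n$.*

PROOF. Take the family of Lemma 5.5 with $D=s-1$, and put $k=cD$. Write $\pi(v,a,i)$ for the seed position that supplies the $i$th bit of $\zeta_v(a)$.

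Let $u=\lfloor q^{1/(Bk)}\rfloor$. Draw a tree $g$ on $\{0,1\}^u$ as in Assumption T, and draw independent uniform strings $y_j\in\{0,1\}^u$ for $j\in[m]$. Use the seed given by $z_j=g(y_j)$.

Encode the symbol $a$ at position $v$ by the block
$$\big(\mathbf e_a,\ y_{\pi(v,a,1)},\ldots,y_{\pi(v,a,c)}\big),$$
where $\mathbf e_a\in\{0,1\}^q$ is the $a$th unit vector. For large $q$ a block has at most $2q$ bits. Let $W$ be the set of encodings of the words in $V$. Let $\sigma$ consist of the checks, the map $\pi$, and the strings $y_j$.

For each check take a tree that outputs 0 exactly when the blocks of its positions are correct encodings of symbols that pass the check. Such a tree needs at most $2rq^{r+1}+1$ leaves. The disjunction of these $D$ trees is 1 exactly outside $W$.

One more tree evaluates $g$, in turn, on each of the $k$ fields of length $u$ in the input, and outputs $\Phi$ of the results. It has at most $u^{Bk}\le q$ leaves. On the encoding of $x\in V$ it outputs $\lambda(x)$.

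Let $f$ be the disjunction of these $D+1=s$ trees. For large $q$ it has at most $q^{r+2}$ variables and at most $q^{r+2}$ leaves. It equals 1 outside $W$. Thus conditions (i) and (ii) of Lemma 3.2 hold with $w=r+2$.

For condition (iii), observe that $m$ and $q$ are polynomial in $u$, because $k$ is constant. Also, $f|_W$ is computed from $z$ in time $\mathrm{poly}(q)$. By Assumption T, the pair $(\sigma,f|_W)$ is indistinguishable from the pair obtained by using a uniform seed independent of $\sigma$. By Lemma 5.5, that pair is indistinguishable from $(\sigma,U)$.

Lemma 3.2 now shows that $\mathrm{FOREST}_s$ is $n^{\rho(s-1)/(8r+16)}$-hard. Neither $\rho$ nor $r$ depends on $s$. The statement about exact learning follows from Lemma 2.2. □

REMARK 5.7. Only one of the $s$ trees is secret. The bound still holds if the learner is given the other $s-1$ trees and the distribution, since these are computed from $\sigma$. By Theorem 2.3, the secret tree on its own would be learnable in a fixed polynomial time.

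REMARK 5.8. Assumption T is used only to merge the terms $T_b$ into one tree. Under Assumption E alone, Lemmas 5.5 and 3.3 give the exponent $\Omega(\log s)$. We do not know whether Assumption L alone gives a linear exponent. All these exponents are proved for fixed $s$ as $n\to\infty$; we do not claim a bound of $n^{\Omega(s)}$ when $s$ grows with $n$.

## 6. Boxes with Comparisons between Variables

Besides bounded overlap, [11] learns unions of $O(\log n)$ boxes and unions of $O(1)$-degenerate boxes. We show that, under Assumption L, these two results cannot be combined. The same construction handles comparisons between variables.

We define two classes on $\{0,1\}^n$. The class $\mathrm{MIX}_s$ consists of unions of at most $s$ arbitrary boxes and at most $n$ 2-degenerate boxes. The class $\mathrm{ORDER}_s$ consists of unions of at most $s$ sets, each of which is a box intersected with any number of constraints $x_i\le x_j$.

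THEOREM 6.1. *Under Assumption L, for every $e>0$ there is a constant $s$ such that $\mathrm{MIX}_s$ and $\mathrm{ORDER}_s$ are both $n^e$-hard. Hence, if $s(n)$ is unbounded, neither $\mathrm{MIX}_{s(n)}$ nor $\mathrm{ORDER}_{s(n)}$ is exactly learnable in polynomial time.*

PROOF. By Lemma 4.1 there is a hard family with parameters $(D,3,1)$ and exponent at least $20e$. We use two kinds of blocks.

- For each check $K$ there is a variable $X_{K,\tau}$ for every tuple $\tau$ that passes $K$. This variable is *active* when it equals 1.
- For each position $v$ there is a variable $Y_{v,a}$ for every $a\in[q]$. This variable is *active* when it equals 0.

Let $Z$ be the conjunction of the constraints $X_{K,\tau}\le Y_{v,a}$, over all $K$ and $\tau$, all positions $v$ of $K$, and all $a\ne\tau_v$. Let $W$ be the set of points that satisfy $Z$ and have an active variable in every block.

We claim that $W$ corresponds bijectively to $V$. At a point of $W$, an active $X_{K,\tau}$ makes every $Y_{v,a}$ with $v$ in $K$ and $a\ne\tau_v$ inactive. Every position occurs in a check, so each position $v$ has exactly one active symbol $x_v$. Every active tuple is a restriction of the word $x$. Hence $x\in V$, and $x$ determines the point. Conversely, every $x\in V$ gives such a point.

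Let $J$ be the union of the following boxes. For each of the $2D$ blocks, take the box on which all its variables are inactive. For each $b\in\{0,1\}^D$ with $\Phi(b)=1$, take the box on which $Y_{v,a}$ is inactive whenever $\zeta_v(a)\ne b_v$. There are at most $s=2D+2^D$ boxes. On $W$ the function $J$ equals the label. At every other point that satisfies $Z$, it equals 1.

The function $Z\wedge J$ has the form required by $\mathrm{ORDER}_s$. The function $\overline Z\vee J$ has the form required by $\mathrm{MIX}_s$, because each constraint fails on one 2-degenerate box. Both functions equal the label on $W$. Outside $W$, both can be computed from the checks alone.

For large $q$ there are at most $q^5$ variables and at most $q^5$ constraints. Lemma 3.2 with $w=5$ gives the first assertion. The second follows as in Corollary 4.3. □

REMARK 6.2. For constant $s$, every function in $\mathrm{ORDER}_s$ is a $2s$-CNF formula, and so is learnable in polynomial time from EQs [5]. Under Assumption L, the threshold for $\mathrm{ORDER}_s$ in Theorem 6.1 is therefore exact.
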